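# IMPUTATION OF NONOVERLAPPING BLOCKS IN ASYMMETRIC FACTOR MODELS WITH NONIGNORABLE MISSINGNESS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Error bounds for factor-model imputation of block-wise missing data rest on complete cases, or on subjects or features that the observed blocks share. We show that such overlap can be dispensed with, even when missingness depends on the latent factors. We assume a fixed and known number of factors, pervasive in each block, and errors that obey standard moment conditions given the missing pattern. Suppose that the log-odds of two patterns is an unknown polynomial, with a known degree bound, in the factors and the response, and that the factor distribution satisfies an asymmetry condition. Then the common component of a missing entry can be estimated at the rate $n^{-1/2}+q^{-1/2}$, where each of the two blocks has at least $n$ subjects and $q$ features. No density or information-matrix assumption is needed. For two blocks with disjoint features and normal errors, the asymmetry condition is necessary for consistency. In that design, the rate is also optimal for smooth, light-tailed factors when no subject is shared and the blocks have comparable numbers of features. If the log-odds is merely bounded, a corresponding asymmetry condition gives consistency. The same rate then holds if the factor density is bounded above and below on an asymmetric compact support defined by polynomial inequalities.

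*Key words and phrases:* Block-wise missing data, data imputation, density ratio model, factor model, identifiability, missing not at random, principal component.

## 1. Introduction

A factor model describes many predictors by a few latent variables, so the observed data sources of a subject carry information about the missing ones. Zhang, Tang and Qu (2020) use this fact to impute block-wise missing data. They estimate the loadings of $q$ features from $n_1$ completely observed subjects. For a subject with $q_j$ observed features, their Theorem 1 bounds the error of the imputed common component by $O_p(n_1^{-1/2}+\sqrt{q_j}/q)$. The bound is informative only if $n_1\to\infty$, and they leave the theory without complete cases open.

Later work gives sharper results and covers more patterns. Bai and Ng (2021), Cahan, Bai and Ng (2023), and Xiong and Pelger (2023) derive rates and limiting distributions that use the incomplete records. Yan and Wainwright (2024) obtain instance-optimal entrywise inference for staggered designs. Zheng and Tang (2024) link blocks along chains, Liu, Tian and Tang (2026) allow a weak anchor block, and Zheng, De and Kunisky (2026) synchronize all overlaps at once.

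All of these results need the blocks to overlap. Each block determines its $r$ factors only up to an invertible matrix, and aligning two blocks through shared subjects or features takes at least $r$ of them. For arbitrary fixed factors, connectivity of the observed entries is unavoidable; see Chen, Xi and Yu (2024) for rank one. In the sampling model of Zhang, Tang and Qu (2020), however, the subjects come from a population, and the distribution of their factors is a second source of information.

The literature on unpaired data exploits this source. Gulrajani and Hashimoto (2022) trace the ambiguity of a linear map between two samples to symmetries of their distribution, and give third-moment conditions that exclude such symmetries. Sturma et al. (2023) and Timilsina, Shrestha and Fu (2024) identify the shared components of unpaired linear mixtures. Shrestha et al. (2026) study identification with a single matched pair, and Syrota et al. (2026) prove consistency of an unpaired alignment. These methods match distributions that are assumed to agree once aligned. For our problem, this means that the pattern is independent of the factors. That assumption fails when, for example, disease severity affects which measurement a patient receives.

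We propose an imputation that estimates the alignment and the missing mechanism together. For a fixed number of pervasive factors, under the moment conditions of Section 3.3, we prove the following.

1. For logistic mechanisms with a polynomial index, an asymmetry condition gives the error $O_p(n_a^{-1/2}+n_b^{-1/2}+q_a^{-1/2}+q_b^{-1/2})$, where the two blocks have sizes $n_a\times q_a$ and $n_b\times q_b$. They need not share a subject or a feature (Theorem 1).
2. For two blocks with disjoint features and normal errors, failure of the condition makes consistent imputation of some entries impossible. For smooth, light-tailed factors and no shared subjects, the first three terms of the rate cannot be reduced (Theorem 2).
3. For an arbitrary mechanism with bounded log-odds, the analogous condition gives consistency. The rate in item 1 survives for densities bounded above and below on an asymmetric polytope or a similar support. For smooth, light-tailed densities and no overlap, the worst-case error decays at best logarithmically (Theorem 3).

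For blocks of comparable sizes, the rate in item 1 is that of principal components (PC) with no missing data (Bai (2003)). To our knowledge, it has not been obtained before without overlap under an unknown nonignorable mechanism. The central step shows that identifiability alone forces the matching criterion to grow linearly, so no rank condition has to be assumed.

Several ingredients are borrowed. The role of asymmetry comes from Gulrajani and Hashimoto (2022), and identification through the symmetries of a polytope appears in Tatli and Erdogan (2021). Our two classes of mechanisms are a density ratio model (Qin (1998)) and a bounded odds-ratio model (Tan (2006)). Penalization replaces compactness, as in penalized minimum distance estimation (Chen and Pouzo (2012)). The linear growth argument adapts the classical fact that an orbit map of a Lie group with a trivial stabilizer is an immersion.

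Section 2 sets up the model. Section 3 gives the method and the theorems, Section 4 verifies the asymmetry condition in examples, and Section 5 discusses limitations. The proofs are in the Supplementary Material at the end of the paper.

## 2. Background

### 2.1. Data structure for block-wise missing data

Let $Z_{ti}$ be feature $i$ of subject $t$, and let the response $y_t$ be always observed. We treat the set of features as given and condition on the missing pattern throughout. A *block* $j$ consists of a set $T_j$ of $n_j$ subjects, all observed on a set $M_j$ of $q_j$ features. Its data matrix is $Z_j$.

To impute entry $(t,i)$, we choose two blocks $a$ and $b$ such that subject $t$ is observed on $M_a$ and $i\in M_b$. Typically, $a$ is the group sharing the pattern of subject $t$, and $b$ is a group that observes feature $i$. Both $T_a\cap T_b$ and $M_a\cap M_b$ may be empty. We also allow a set $T_0$ of $m\ge0$ *linking subjects*, observed on $M_a\cup M_b$. Write
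$$
\delta=n_a^{-1/2}+n_b^{-1/2}+q_a^{-1/2}+q_b^{-1/2}.
$$

### 2.2. Factor regression model

As in Zhang, Tang and Qu (2020), the features follow
$$
Z_{ti}=\lambda_i^\top w_t+e_{ti},\qquad w_t\in\mathbb R^r, \tag{2.1}
$$
and the target is the common component $\lambda_i^\top w_t$. The loadings are nonrandom. Let $\Lambda_j$ and $e_t^j$ collect the loadings and errors of the features in $M_j$. The regression $y_t=\alpha^\top w_t+\varepsilon_t$ is assumed only for prediction.

Put $\xi=(w,y)$, and let $P_j$ be the distribution of $\xi_s$ for $s\in T_j$. A matrix $A$ in the group $GL_r$ of invertible matrices acts by $A\xi=(Aw,y)$. For a measure $\mu$, we write $A\mu$ for its image, $g\mu$ for the measure with density $g$ relative to $\mu$, and $\mu(f)=\int f\,d\mu$. The norm $\|\cdot\|$ is Euclidean for vectors, matrices and coefficient vectors of polynomials. The spectral norm is $\|\cdot\|_{\rm op}$.

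### 2.3. Missing mechanism

Suppose that subjects enter groups $a$ and $b$ with positive probabilities $\pi_a(\xi)$ and $\pi_b(\xi)$. By Bayes' rule, $\log(dP_b/dP_a)$ equals $\log(\pi_b/\pi_a)$ up to a constant. We therefore assume that
$$
P_b=e^{h_0}P_a\quad\text{for an unknown }h_0\in\mathcal H, \tag{2.2}
$$
where $\mathcal H$ is one of the following.

* A *polynomial class* is a finite-dimensional linear space of polynomials in $\xi$ that contains the constants and is closed under $h\mapsto h\circ A$ for all $A\in GL_r$. The constants cover data missing completely at random. The polynomials of degree at most $d$ cover multinomial logistic mechanisms of that degree.
* The *bounded class* consists of all bounded measurable functions.

The transformations that the mechanism can imitate form the set
$$
G=\{A\in GL_r:\ AP_a=e^{g}P_a\ \text{for some }g\in\mathcal H\}. \tag{2.3}
$$

## 3. Proposed Method

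### 3.1. Factor-model imputation

Let $\mathcal H$ be a polynomial class. For $j\in\{a,b\}$, let $\widehat\Lambda_j/\sqrt{q_j}$ contain the $r$ leading orthonormal eigenvectors of $Z_j^\top Z_j$, and denote the rows of $\widehat\Lambda_j$ by $\widehat\lambda_i^{j\top}$. A subject with features $z_s^j$ on $M_j$ receives the score
$$
\widehat w_s^j=\widehat\Lambda_j^\top z_s^j/q_j .
$$
Let $\widehat P_j$ be the empirical distribution of $(\widehat w_s^j,y_s)$ over $s\in T_j$.

We compare distributions through test functions. Fix a smooth, compactly supported $\chi\ge0$ on $\mathbb R^{r+1}$ that equals one on the unit ball. Enumerate the functions $p(\xi)^2\chi(\xi/R)$, where $p$ is a polynomial with rational coefficients and $R$ is a positive integer. Multiply them by positive constants to obtain $f_1,f_2,\ldots$ with
$$
f_\nu(\xi)+\|\nabla f_\nu(\xi)\|\le e^{-\|\xi\|}. \tag{3.1}
$$
For a finite signed measure, set $\|\mu\|_*=\sum_{\nu\ge1}2^{-\nu}|\mu(f_\nu)|$. With $\sigma(u)=e^u/(1+e^u)$, define
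$$
D(A,h)=\big\|\sigma(h)\,(A\widehat P_a)-\sigma(-h)\,\widehat P_b\big\|_*,\qquad
L(A)=\Big(\frac1m\sum_{s\in T_0}\|\widehat w_s^b-A\widehat w_s^a\|^2\Big)^{1/2},
$$
where $L=0$ if $m=0$. Because $\sigma(h)/\sigma(-h)=e^h$, the first criterion expresses (2.2) with bounded weights.

Let $(\widehat A,\widehat h)$ come within $\delta$ of the infimum over $GL_r\times\mathcal H$ of
$$
D(A,h)+L(A)+\delta\,(\|A\|+\|A^{-1}\|+\|h\|). \tag{3.2}
$$
The imputed value is
$$
\widetilde Z_{ti}=\widehat\lambda_i^{b\top}\widehat A\,\widehat w_t^a. \tag{3.3}
$$

### 3.2. Prediction and implementation

With $k$ groups of subjects, the procedure is as follows.

1. Compute PC loadings and scores in each group.
2. Choose a reference group, labeled 1, which need not be complete. Set $\widehat A_1=I$, and obtain $\widehat A_j$ from (3.2) with $(a,b)=(j,1)$.
3. Set $\widetilde w_t=\widehat A_j\widehat w_t^j$ for $t\in T_j$. Set $\widetilde\lambda_i=\widehat A_l^{-\top}\widehat\lambda_i^l$ for a group $l$ that observes feature $i$. Impute by $\widetilde\lambda_i^\top\widetilde w_t$.
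4. Regress $y_t$ on $\widetilde w_t$ over all subjects to obtain $\widehat\alpha$, and predict by $\widehat\alpha^\top\widetilde w_t$.

Problem (3.2) is nonconvex, but its dimension does not grow with the data. Truncating the series after $\lceil\log_2(1/\delta)\rceil$ terms changes $D$ by at most $\delta$, which does not affect the results.

### 3.3. Theoretical properties

The number $r$ is fixed and known, and $\delta\to0$. The letters $c$ and $C$ denote positive constants. We use the following conditions, for $j\in\{a,b\}$.

**(C1)** The vectors $(\xi_s,e_s^j)$, $s\in T_j$, are independent and identically distributed, with $E(w_sw_s^\top)\succeq cI$. The distribution $P_a$ is fixed. Every subject has $E\|w_s\|^4\le C$.

**(C2)** $\|\lambda_i\|\le C$ for all $i$, and $\Lambda_j^\top\Lambda_j/q_j\succeq cI$.

**(C3)** Every subject observed on $M_j$ has $E(e_s^j\mid w_s)=0$, $\|E(e_s^je_s^{j\top}\mid w_s)\|_{\rm op}\le C$, and $Ee_{si}^4\le C$ for $i\in M_j$.

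**(C4)** The matrix $\widehat\Sigma_0=m^{-1}\sum_{s\in T_0}w_sw_s^\top$ converges in probability to a nonrandom, possibly singular, matrix $\Sigma_0$ whose column space contains these $w_s$. If $m=0$, both matrices are zero.

**(C5)** The only $A\in G$ with $A\Sigma_0=\Sigma_0$ is $A=I$.

For fixed $m$, we treat the factors of the linking subjects as fixed vectors, so (C4) is automatic. Condition (C5) is the asymmetry condition. When $m=0$, it reads $G=\{I\}$. Because (C3) is conditional on the pattern, it restricts the dependence of the mechanism on the errors.

**Theorem 1.** *Let $\mathcal H$ be a polynomial class, and let (2.2) hold with a fixed $h_0$. Under (C1)–(C5), for any subject $t$ observed on $M_a$ and any $i\in M_b$,*
$$
\widetilde Z_{ti}-\lambda_i^\top w_t=O_p\big(n_a^{-1/2}+n_b^{-1/2}+q_a^{-1/2}+q_b^{-1/2}\big).
$$
*This includes the case in which $m=0$ and the blocks share no subject and no feature.*

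The design of Zhang, Tang and Qu (2020) is a special case. Take $T_a=T_b=T_0$ to be the complete cases, $M_a$ the $q_j$ features of subject $t$, and $M_b$ all features. Then $h_0=0$ and $\Sigma_0$ is nonsingular, so (2.2) and (C5) hold whatever the mechanism. The rate becomes $n_1^{-1/2}+q_j^{-1/2}$, which is theirs when $q_j\asymp q$. In general, Theorem 1 replaces $n_1$ by $\min(n_a,n_b)$, which can be proportional to the total sample size while $n_1=0$.

The rate carries over to factors, loadings and predictions.

**Corollary 1.** *Let $k$ be fixed, and let each pair $(j,1)$ in Section 3.2 satisfy the assumptions of Theorem 1. Put $\bar\delta=\max_j(n_j^{-1/2}+q_j^{-1/2})$ and $n=\sum_jn_j$.*

*(i) There is a matrix $H$ with $\|H\|+\|H^{-1}\|=O_p(1)$ such that $\widetilde w_t-Hw_t$ and $\widetilde\lambda_i-H^{-\top}\lambda_i$ are $O_p(\bar\delta)$, for each subject and each feature observed in some group.*

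*(ii) If $y_t=\alpha^\top w_t+\varepsilon_t$ for a fixed $\alpha$, with $n^{-1}\sum_tw_t\varepsilon_t=O_p(n^{-1/2})$ and $n^{-1}\sum_t\varepsilon_t^2=O_p(1)$, then $\widehat\alpha^\top\widetilde w_t-\alpha^\top w_t=O_p(\bar\delta)$.*

The lower bounds concern the *two-block design*. Here $M_a\cap M_b=\emptyset$, the sets $T_a,T_b,T_0$ are disjoint, and $t\in T_a$. Subjects are independent, and the errors are independent $N(0,1)$ variables, independent of all $\xi_s$. The data consist of the two blocks, the linking records and the responses. We also use a smoothness condition.

**(C6)** $P_a$ has a positive, continuously differentiable density $p$ with $\|\nabla\log p(\xi)\|\le C(1+\|\xi\|)$ and $\int e^{c\|\xi\|^2}dP_a<\infty$.

**Theorem 2.** *Consider the two-block design.*

*(i) Let $\mathcal H$ be a polynomial class or the bounded class. Suppose a model satisfies (2.2) and (C1)–(C4), but not (C5). Then there are a feature $i\in M_b$ and a second such model, with the same $P_a$, for which no estimator of $\lambda_i^\top w_t$ is consistent in both models.*

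*(ii) Let $m=0$, and let $P_a=P_b$ be known and satisfy (C6). For every estimator $\widehat\theta$ and $i\in M_b$, there is a sequence of loadings satisfying (C2) along which*
$$
\liminf\Pr\big\{|\widehat\theta-\lambda_i^\top w_t|\ge c\,(n_a^{-1/2}+n_b^{-1/2}+q_a^{-1/2})\big\}\ge c .
$$

For polynomial mechanisms in this design, there are thus only two possibilities. Either each missing entry can be imputed at the rate $\delta$, or some entry cannot be imputed consistently. Part (ii) matches Theorem 1 whenever $q_b\ge cq_a$.

### 3.4. Factor-model imputation without a parametric missing mechanism

Now let $\mathcal H$ be the bounded class. Instead of estimating $h_0$, we require each aligned distribution to be dominated by a multiple of the other. For $\Gamma\ge1$, put
$$
\ell_\Gamma(u,v)=(u-\Gamma v)_++(v-\Gamma u)_+ .
$$
Let $\mathcal E_d$ consist of the sets $\{w:g(w)<0\}$, where $g$ is a polynomial of degree at most $d$. Measures are evaluated on these sets through their $w$-marginals. Define
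$$
D_1(A,\Gamma)=\sum_\nu2^{-\nu}\ell_\Gamma\{A\widehat P_a(f_\nu),\widehat P_b(f_\nu)\},\qquad
D_2(A,\Gamma)=\sup_{E\in\mathcal E_d}\ell_\Gamma\{A\widehat P_a(E),\widehat P_b(E)\}.
$$
For $l=1$ or $2$, let $(\widehat A,\widehat\Gamma)$ come within $\delta$ of the infimum of
$$
D_l(A,\Gamma)+L(A)+\delta\,(\|A\|+\|A^{-1}\|+\Gamma), \tag{3.4}
$$
and impute by (3.3). No bound on $h_0$ has to be supplied.

**Theorem 3.** *Assume (C1)–(C4) and (2.2), where $h_0$ is measurable, may vary with the sample size, and satisfies $\sup|h_0|\le C$.*

*(i) If (C5) holds for the bounded class, the imputation based on $D_1$ satisfies $\widetilde Z_{ti}-\lambda_i^\top w_t=o_p(1)$.*

*(ii) Let $S=\{w:g_1(w)\ge0,\ldots,g_J(w)\ge0\}$ be compact, where the $g_l$ are unknown polynomials of degree at most $d$. Suppose that, under $P_a$, the density of $w$ lies between two positive constants on $S$ and vanishes elsewhere. Suppose also that $I$ is the only $A\in GL_r$ with ${\rm vol}(AS\,\triangle\,S)=0$ and $A\Sigma_0=\Sigma_0$. Then the imputation based on $D_2$ satisfies $\widetilde Z_{ti}-\lambda_i^\top w_t=O_p(\delta)$.*

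*(iii) In the two-block design with $m=0$, let $P_a$ satisfy (C6). For every estimator $\widehat\theta$, there is a sequence of models with this $P_a$ and $\sup|h_0|\le1$ along which*
$$
\liminf\Pr\{|\widehat\theta-\lambda_i^\top w_t|\ge c/\log n_b\}\ge c .
$$

## 4. Examples

### 4.1. Normal factors and normal mixtures

Suppose that $P_a$ has the density
$$
e^{u(\xi)}\Big(\sum_{l=1}^k\omega_le^{\beta_l^\top w}\Big)^{\tau},\qquad\tau\in\{-1,1\}. \tag{4.1}
$$
Here $u$ is a polynomial, the $\omega_l$ are positive and distinct, and the $\beta_l$ are distinct and affinely span $\mathbb R^r$. Then $G=\{I\}$ for every polynomial class.

To see this, let $A\in G$ and $B=A^{-1}$. Comparing the continuous densities at $y=0$ gives
$$
\sum_l\omega_le^{\beta_l^\top Bw}=\sum_l\omega_le^{g(w)+\beta_l^\top w}
$$
for a polynomial $g$, and $w=0$ gives $g(0)=0$. Exponentials of distinct polynomials that vanish at zero are linearly independent, as one sees by comparing their growth along a generic ray. The terms on the two sides therefore match one to one. The weights are distinct, so $\beta_l^\top Bw=g(w)+\beta_l^\top w$ for every $l$. Taking differences in $l$ gives $B=I$.

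The case $\tau=-1$ arises when $(w,y)$ is nondegenerate normal in the population and pattern $l$ has probability proportional to $\omega_le^{\beta_l^\top w}$. Hence, with at least $r+1$ patterns and generic logistic coefficients, Theorem 1 applies without any overlap. In contrast, if centered normal data are missing completely at random and $r\ge2$, then (C5) fails for $m=0$. Indeed, after whitening $w$, every reflection that fixes ${\rm cov}(w,y)$ belongs to $G$. A nonignorable mechanism can thus be what makes imputation possible.

The case $\tau=1$ includes a mixture of the laws $N(\beta_l,I)$ with a normal linear response, which also satisfies (C6). Suppose that the $\beta_l$ are the vertices of a simplex and have distinct lengths. Then $G=\{I\}$ for the bounded class as well. The log-density of $w$ is $-\|w\|^2/2+\max_l\beta_l^\top w+O(1)$, so $B$ must preserve both homogeneous terms. Hence $B^\top$ is orthogonal and permutes the vertices, which forces $B=I$. Parts (i) and (iii) of Theorem 3 can therefore hold together.

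### 4.2. Factors supported on a polytope

Let the factor density be bounded between positive constants on a full-dimensional convex polytope $S$, and vanish elsewhere. A linear symmetry of $S$ is determined by a permutation of its vertices, so there are only finitely many. Almost every vector is fixed by none of them other than $I$.

Thus, for almost every value of its factor, *one* linking subject suffices in Theorem 3(ii), for any fixed $r$ and any mechanism with bounded log-odds. None is needed if $S$ has no nontrivial linear symmetry. An example is a simplex in which the origin has distinct barycentric coordinates.

## 5. Discussion

Under an asymmetry condition, the distribution of the factors can take the place of overlapping blocks. For polynomial logistic mechanisms, this costs nothing in the rate when the blocks are of comparable sizes. For arbitrary bounded mechanisms, the attainable rate depends on the factor distribution.

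The results have several limitations. The constants depend on $P_a$ and $r$, and we claim no uniformity as $P_a$ approaches a symmetric distribution. Every factor must be pervasive in both blocks. We do not analyze feature screening or the iterative algorithm of Zhang, Tang and Qu (2020), and we report no numerical study. Limiting distributions, fast algorithms, and the sharp dependence on $q_b$ when $q_b\ll q_a$ remain open.

## Supplementary Material

We call a random element of $GL_r$, of a polynomial class, or of a product of such spaces *tight* if, with probability arbitrarily close to one, it eventually lies in a fixed compact set. For a matrix, this means $\|A\|+\|A^{-1}\|=O_p(1)$.

We use two properties of the test functions.

**(F1)** Every $\phi\in C_c^\infty$ is a $C^1$-limit of linear combinations of the $f_\nu$ with a common compact support.

**(F2)** Every nonnegative, continuous, compactly supported $\phi$ is a uniform limit of positive multiples of the $f_\nu$.

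For both, take $R$ with $\phi=\phi\,\chi(\cdot/R)$. For (F1), approximate $\phi$ in $C^1$ by polynomials on a ball containing the support of $\chi(\cdot/R)$, and use $4p=(p+1)^2-(p-1)^2$. For (F2), approximate $\sqrt\phi$ uniformly.

### S1. Three lemmas

The first lemma is a version of the usual PC bounds (Bai (2003)). Put
$$
H_j=\widehat\Lambda_j^\top\Lambda_j/q_j,\qquad \eta_s^j=q_j^{-1/2}\big(\|\Lambda_j^\top e_s^j\|+\|e_s^j\|\big).
$$
By (C2) and (C3), $E\{(\eta_s^j)^2\mid w_s\}\le C$.

**Lemma 1.** *Under (C1)–(C3), $H_j$ is tight. There is a random variable $X=O_p(1)$ such that*
$$
\|\widehat w_s^j-H_jw_s\|\le X\delta\,\eta_s^j
$$
*for all subjects observed on $M_j$. For each $i\in M_j$, $\widehat\lambda_i^j-H_j^{-\top}\lambda_i=O_p(\delta)$.*

*Proof.* Drop the index $j$. Write $Z=W\Lambda^\top+\mathbf e$, $\widehat\Sigma=W^\top W/n$, and
$$
Z^\top Z/(nq)=\Lambda\widehat\Sigma\Lambda^\top/q+R.
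$$
Independence and (C3) give $E\|W^\top\mathbf e\|^2\le Cnq$ and $E\|\mathbf e^\top\mathbf e/n-E(e_se_s^\top)\|^2\le Cq^2/n$. Also, $\|E(e_se_s^\top)\|_{\rm op}\le C$ and $\|\Lambda\|\le C\sqrt q$. Hence $\|R\|_{\rm op}=O_p(n^{-1/2}+q^{-1})$.

Let $V$ be the diagonal matrix of the $r$ leading eigenvalues of $Z^\top Z/(nq)$. By (C1), (C2) and Weyl's inequality, $V$ is tight. The eigenvector equation yields
$$
\widehat\Lambda=\Lambda Q+\Delta,\qquad Q=\widehat\Sigma H^\top V^{-1},\qquad\Delta=R\widehat\Lambda V^{-1}.
$$
Here $\|H\|\le C$, $\|Q\|=O_p(1)$ and $\|\Delta\|=O_p(\delta\sqrt q)$. Multiplying by $\widehat\Lambda^\top/q$ gives $I=HQ+O_p(\delta)$, so $H$ is tight. The bound on the scores follows from
$$
\rho_s:=\widehat w_s-Hw_s=(Q^\top\Lambda^\top e_s+\Delta^\top e_s)/q .
$$

The eigenvector equation also gives $n^{-1}\sum_s\widehat w_s\widehat w_s^\top=V$ and $\widehat\lambda_i=V^{-1}n^{-1}\sum_s\widehat w_sZ_{si}$, with sums over the block. With $\mu=H^{-\top}\lambda_i$, we obtain
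$$
\widehat\lambda_i-\mu=V^{-1}\frac1n\sum_s\big(Hw_se_{si}+\rho_se_{si}-\widehat w_s\rho_s^\top\mu\big). \tag{S.1}
$$
The first average is $O_p(n^{-1/2})$. The other two are $O_p(\delta)$ by the Cauchy–Schwarz inequality, because $n^{-1}\sum_s\|\rho_s\|^2=O_p(\delta^2)$. ∎

**Lemma 2.** *Assume (C1)–(C3), and let $\mathcal H$ be a polynomial class. For every compact $K\subset GL_r\times\mathcal H$,*
$$
\sup_{(A,h)\in K}\big\|\sigma(h)\,(A\widehat P_j-AH_jP_j)\big\|_*=O_p(\delta).
$$

*Proof.* Let $F_{\nu,A,h}(\xi)=f_\nu(A\xi)\sigma\{h(A\xi)\}$. On a compact parameter set, (3.1) bounds this function and its first derivatives in $(\xi,A,h)$ by a polynomial in $\|\xi\|$ times $e^{-c\|\xi\|}$. It is therefore bounded and Lipschitz, with constants free of $\nu$.

By Lemma 1, replacing each $\widehat w_s^j$ by $H_jw_s$ changes the norm in question by at most $CX\delta\,n_j^{-1}\sum_s\eta_s^j=O_p(\delta)$. What remains is
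$$
\sum_\nu2^{-\nu}\big|(\mathbb P_j-P_j)(F_{\nu,AH_j,h})\big|,
$$
where $\mathbb P_j$ is the empirical distribution of the true $\xi_s$. With probability arbitrarily close to one, all the pairs $(AH_j,h)$ lie in one compact set $K'$.

For each $\nu$, the bounded Lipschitz family indexed by $K'$ has $\epsilon$-bracketing number at most $(C/\epsilon)^{r^2+\dim\mathcal H}$ for $\epsilon\le1$. The bracketing maximal inequality (van der Vaart (1998), Example 19.7 and Corollary 19.35) bounds the expected supremum of $|(\mathbb P_j-P_j)(F)|$ over this family by $Cn_j^{-1/2}$, uniformly in $\nu$. Summing over $\nu$ proves the lemma. ∎

The population criterion is
$$
\Psi(H,A,h)=\big\|H\{\sigma(h)(AP_a)-\sigma(-h)P_b\}\big\|_* .
$$
The next lemma uses no regularity of $P_a$.

**Lemma 3.** *Let $\mathcal H$ be a polynomial class, and let (2.2) and (C5) hold. For every compact $K\subset GL_r\times GL_r\times\mathcal H$, there is $c>0$ such that, on $K$,*
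$$
\Psi(H,A,h)+\|(A-I)\Sigma_0^{1/2}\|\ge c\,\|A-I\|. \tag{S.2}
$$

*Proof.* Otherwise, there is a sequence $(H_s,A_s,h_s)\to(H,A,h)$ in $K$, with $A_s\ne I$, along which the left side is $o(\|A_s-I\|)$. We have $\Psi=\sum_\nu2^{-\nu}|\psi_\nu|$, where
$$
\psi_\nu(H,A,h)=\int f_\nu(HA\xi)\sigma\{h(A\xi)\}\,dP_a-\int f_\nu(H\xi)\sigma\{-h(\xi)\}\,dP_b .
$$
Each $\psi_\nu$ is continuously differentiable, because its integrands are smooth and, locally in the parameters, have a common compact support.

*Step 1: the limit point.* All $\psi_\nu$ vanish at $(H,A,h)$, and $A\Sigma_0=\Sigma_0$. By (F1), $e^h(AP_a)=P_b=e^{h_0}P_a$. Thus $A\in G$, and (C5) gives $A=I$. Consequently, $h-h_0$ belongs to
$$
\mathcal N=\{g\in\mathcal H:\ g=0\ \ P_a\text{-almost everywhere}\}.
$$
Write $h_s=h_0+u_s+g_s$, with $u_s\in\mathcal N$ and $g_s$ in the orthogonal complement $\mathcal N^\perp$ within $\mathcal H$. Then $g_s\to0$, and $\psi_\nu(H_s,I,h_0+u_s)=0$ for all $s$ and $\nu$.

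*Step 2: a null direction.* Put $\epsilon_s=\|A_s-I\|+\|g_s\|$. Along a subsequence,
$$
(A_s-I,\ g_s)/\epsilon_s\to(B,g)\ne(0,0),\qquad g\in\mathcal N^\perp,\qquad B\Sigma_0=0 .
$$
Because $\psi_\nu(H_s,A_s,h_s)-\psi_\nu(H_s,I,h_0+u_s)=o(\epsilon_s)$, the derivative of $\psi_\nu$ at $(H,I,h)$ in the direction $(0,B,g)$ is zero.

Now $P_a+P_b=(1+e^h)P_a$ and $\sigma'(h)(1+e^h)=\sigma(h)$. With $\phi(\xi)=f_\nu(H\xi)\sigma\{h(\xi)\}$, the vanishing of the derivative therefore reads
$$
\int\big(\nabla_w\phi^\top Bw+g\phi\big)\,dP_a=0. \tag{S.3}
$$
The map $f\mapsto f(H\,\cdot)\sigma(h)$ is a linear bijection of $C_c^\infty$ that preserves the convergence in (F1). Hence (S.3) holds for every $\phi\in C_c^\infty$.

*Step 3: integrating the null direction.* For $v\in\mathbb R$ and $\phi\in C_c^\infty$, define
$$
\gamma_v(\xi)=\int_0^vg(e^{uB}\xi)\,du,\qquad \phi_v(\xi)=\phi(e^{vB}\xi)\,e^{\gamma_v(\xi)} .
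$$
Because $\mathcal H$ is finite-dimensional and invariant, $\gamma_v\in\mathcal H$. Differentiating the identity $\phi_{v+u}(\xi)=\phi_v(e^{uB}\xi)e^{\gamma_u(\xi)}$ at $u=0$ gives
$$
\partial_v\phi_v=\nabla_w\phi_v^\top Bw+g\phi_v .
$$
For bounded $v$, the smooth functions $\phi_v$ have a common compact support. By (S.3), $\int\phi_v\,dP_a$ is constant in $v$. As $\phi$ is arbitrary,
$$
e^{vB}P_a=\exp(-\gamma_v\circ e^{-vB})\,P_a .
$$
Thus $e^{vB}\in G$, and $e^{vB}\Sigma_0=\Sigma_0$. By (C5), $e^{vB}=I$ for all $v$, so $B=0$. Then (S.3) gives $g\in\mathcal N$, and hence $g=0$. This contradicts $(B,g)\ne(0,0)$. ∎

### S2. Proofs of Theorem 1 and Corollary 1

By Lemmas 1 and 2 and the triangle inequality, every tight random pair $(A,h)$ satisfies
$$
D(A,h)=\Psi(H_b,\,H_b^{-1}AH_a,\,h\circ H_b)+O_p(\delta), \tag{S.4}
$$
$$
L(A)=\|(H_b-AH_a)\widehat\Sigma_0^{1/2}\|+O_p(\delta). \tag{S.5}
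$$
At the tight pair $(H_bH_a^{-1},\,h_0\circ H_b^{-1})$, both leading terms vanish. The objective (3.2) is therefore $O_p(\delta)$ there, and hence also at $(\widehat A,\widehat h)$. Its three terms are nonnegative, so each is $O_p(\delta)$. In particular, the penalty shows that $(\widehat A,\widehat h)$ is tight.

Put $A^*=H_b^{-1}\widehat AH_a$. Applying (S.4) and (S.5) at the estimator gives
$$
\Psi(H_b,A^*,\widehat h\circ H_b)=O_p(\delta),\qquad\|(A^*-I)\widehat\Sigma_0^{1/2}\|=O_p(\delta).
$$
By (C4), the second bound implies
$$
\|(A^*-I)\Sigma_0^{1/2}\|\le O_p(\delta)+o_p(1)\|A^*-I\|. \tag{S.6}
$$
Apply Lemma 3 on a compact set that contains $(H_b,A^*,\widehat h\circ H_b)$ with probability arbitrarily close to one. Absorbing the $o_p(1)$ term gives $A^*-I=O_p(\delta)$. Finally, Lemma 1 and the tightness of $\widehat A$ give
$$
\widetilde Z_{ti}=\lambda_i^\top A^*w_t+O_p(\delta). \tag{S.7}
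$$
This proves Theorem 1.

For the corollary, take $H=H_1$. We have shown that $\widehat A_j=HH_j^{-1}+O_p(\bar\delta)$, so (i) follows from Lemma 1. The same lemma gives $n^{-1}\sum_t\|\widetilde w_t-Hw_t\|^2=O_p(\bar\delta^2)$. Hence $\widetilde V=n^{-1}\sum_t\widetilde w_t\widetilde w_t^\top$ is tight.

Identity (S.1) now holds with $(\widetilde V,\widetilde w_t,\alpha,\varepsilon_t)$ in place of $(V,\widehat w_s,\lambda_i,e_{si})$. It gives $\widehat\alpha-H^{-\top}\alpha=O_p(\bar\delta)$, and (ii) follows. ∎

### S3. Proof of Theorem 2

We use the following coupling principle. Suppose two models are realized on one probability space so that, with probability at least $2\kappa$, their data agree and their targets differ by at least $2\epsilon$. Then any estimator errs by at least $\epsilon$, with probability at least $\kappa$, in one of them.

In addition, (C1) and the Paley–Zygmund inequality give a constant $\kappa_0>0$ with
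$$
\Pr(|v^\top w_t|\ge\kappa_0\|v\|)\ge\kappa_0\quad\text{for all }v\in\mathbb R^r. \tag{S.8}
$$

(i) Choose $B\in G\setminus\{I\}$ with $B\Sigma_0=\Sigma_0$, and write $BP_a=e^gP_a$. Form a second model by replacing $\Lambda_b$ with $\Lambda_bB^{-1}$, and $w_s$ with $Bw_s$ for $s\in T_b$. By (C4), $B$ fixes the factors of the linking subjects, so no observation changes. The new distribution in block $b$ is
$$
BP_b=\exp(h_0\circ B^{-1}+g)\,P_a .
$$
Thus (2.2) and (C1)–(C4) continue to hold.

The two targets differ by $\lambda_i^\top(I-B^{-1})w_t$. By (C2), the average of $\|(I-B^{-1})^\top\lambda_i\|^2$ over $M_b$ is bounded away from zero. Choose $i$ attaining at least this average, and apply (S.8) and the coupling principle.

(ii) Write $P=P_a$, and let $P^\epsilon$ be the distribution of $((1+\epsilon)w,y)$. The densities $p_u(w,y)=e^{-ru}p(e^{-u}w,y)$ satisfy
$$
\int(\partial_u\sqrt{p_u})^2\,d\xi=\tfrac14E\big(r+w^\top\nabla_w\log p\big)^2<\infty
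$$
by (C6). The Hellinger distance between $P$ and $P^\epsilon$ is thus at most $C\epsilon$. The total variation distance between their $n$-fold products is at most $C\epsilon\sqrt n$.

Start from loadings that satisfy (C2) with $\|\lambda_i\|\ge c$. We give three couplings, with a small constant $c_1$.

First, let $\epsilon=c_1n_a^{-1/2}$, and let the second model have loadings $\Lambda_a/(1+\epsilon)$. We can couple its sample from $P$ to equal $\{((1+\epsilon)w_s,y_s):s\in T_a\}$, except with probability $Cc_1$. With the same errors, the data then agree and the target is multiplied by $1+\epsilon$.

Second, let $\epsilon=c_1n_b^{-1/2}$, and do the same in block $b$. The data agree and the target is divided by $1+\epsilon$, except with probability $Cc_1$.

Third, let $\epsilon=c_1q_a^{-1/2}$, and use the same model twice. The total variation distance between the laws of $(w_t,y_t,z_t^a)$ and $((1+\epsilon)w_t,y_t,z_t^a)$ is at most
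$$
C\epsilon+C\epsilon\,E\|\Lambda_aw_t\|\le Cc_1 .
$$
The first term compares the laws of the first two components, and the second compares the conditional normal laws of $z_t^a$. We can therefore couple two copies of the model so that the data agree and $w_t$ is multiplied by $1+\epsilon$, except with probability $Cc_1$.

Choose $c_1$ with $Cc_1\le\kappa_0/2$, and use the coupling with the largest $\epsilon$. The claim follows from (S.8) and the coupling principle. ∎

### S4. Proof of Theorem 3

Choose a constant $\Gamma_0\ge e^{\sup|h_0|}$, and again write $A^*=H_b^{-1}\widehat AH_a$. The function $\ell_\Gamma$ is Lipschitz in each argument, with constant $1+\Gamma$.

(i) At $(H_bH_a^{-1},\Gamma_0)$, the population version of $D_1$ vanishes. By Lemma 2 with $h=0$ and by (S.5), the objective (3.4) is $O_p(\delta)$ there. As in Section S2, $\widehat A$ is tight, $\widehat\Gamma=O_p(1)$, and (S.6) and (S.7) hold. Moreover,
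$$
\sum_\nu2^{-\nu}\ell_{\widehat\Gamma}\{H_bA^*P_a(f_\nu),H_bP_b(f_\nu)\}=O_p(\delta).
$$
If $v'/\Gamma_0\le v\le\Gamma_0v'$, then $\ell_{\Gamma\Gamma_0}(u,v')\le\Gamma_0\ell_\Gamma(u,v)$. Hence the fixed continuous function
$$
\Phi(H,A,\Gamma)=\sum_\nu2^{-\nu}\ell_\Gamma\{HAP_a(f_\nu),HP_a(f_\nu)\}+\|(A-I)\Sigma_0^{1/2}\|
$$
is $o_p(1)$ at $(H_b,A^*,\widehat\Gamma\Gamma_0)$.

If $\Phi=0$, then (F2) gives $P_a/\Gamma\le AP_a\le\Gamma P_a$. Thus $A\in G$ and $A\Sigma_0=\Sigma_0$, so $A=I$. On compact sets, $\Phi$ is therefore bounded away from zero wherever $A$ is bounded away from $I$. It follows that $A^*\to I$ in probability, and (S.7) proves the claim.

(ii) Let $\widetilde P_j$ be the empirical distribution of $H_j^{-1}\widehat w_s^j$ over $s\in T_j$. We first show that
$$
\sup_{E\in\mathcal E_d}|\widetilde P_j(E)-P_j(E)|=O_p(\delta). \tag{S.9}
$$
For a nonzero polynomial $g$ of degree at most $d$, let $\varrho_g(w)$ be the distance from $w$ to $\{g=0\}$. We use three known facts.

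* The volume of $\{\varrho_g\le u\}$ within a fixed ball is at most $Cu$, uniformly over such $g$ and $u>0$ (Wongkew (1993)). Because the densities are bounded and supported on $S$, this gives $P_j(\varrho_g\le u)\le Cu$.
* Both $\mathcal E_d$ and the family of sets $\{(w,u):\varrho_g(w)\le u\}$ are Vapnik–Chervonenkis (VC) classes. Indeed, quantifier elimination describes their members by boundedly many polynomial inequalities of bounded degree (Stengle and Yukich (1989)).
* Over a VC class, the expected maximal deviation between an empirical measure of size $n$ and its population measure is at most $Cn^{-1/2}$, for every distribution (van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1).

By Lemma 1, for a large constant $C_1$ and $\epsilon=C_1\delta$, the bounds $\|H_j^{-1}\widehat w_s^j-w_s\|\le\epsilon\eta_s^j$ hold for all $s\in T_j$ with probability arbitrarily close to one. If exactly one of these two points lies in $\{g<0\}$, then $g$ vanishes on the segment joining them, so $\varrho_g(w_s)\le\epsilon\eta_s^j$. By the conditional Markov inequality and the first fact,
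$$
\Pr\{\varrho_g(w_s)\le\epsilon\eta_s^j\}\le E\min\{1,\,C\epsilon^2/\varrho_g(w_s)^2\}\le\int_0^1C\epsilon\,v^{-1/2}dv\le C\epsilon .
$$
Apply the VC bound to the pairs $(w_s,\epsilon\eta_s^j)$. The fraction of such subjects is then $O_p(\delta)$, uniformly in $g$. Applying it also to the $w_s$ proves (S.9).

The class $\mathcal E_d$ is invariant under $GL_r$, so
$$
D_2(A,\Gamma)=\sup_{E\in\mathcal E_d}\ell_\Gamma\{H_b^{-1}AH_a\widetilde P_a(E),\widetilde P_b(E)\}.
$$
By (S.9) and (S.5), the objective (3.4) is $O_p(\delta)$ at $(H_bH_a^{-1},\Gamma_0)$. As before, $\widehat A$ is tight, $\widehat\Gamma=O_p(1)$, and (S.6) and (S.7) hold. Using (S.9) again,
$$
\sup_{E\in\mathcal E_d}\ell_{\widehat\Gamma}\{A^*P_a(E),P_b(E)\}=O_p(\delta).
$$
The sets $\{g_l<0\}$ are $P_b$-null and cover $S^c$, so $A^*P_a(S^c)=O_p(\delta)$. The sets $A^*\{g_l<0\}$ are $A^*P_a$-null and cover $(A^*S)^c$, so $P_b\{(A^*S)^c\}=O_p(\delta)$. The lower bounds on the densities and the tightness of $A^*$ now give
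$$
{\rm vol}(A^*S\,\triangle\,S)=O_p(\delta).
$$

Finally, apply Lemma 3 with the class of constants, and with both distributions equal to the uniform law on $S\times\{0\}$. For this auxiliary model, (C5) is exactly the hypothesis on $S$. At $H=I$ and $h=\log|\det A|$, the signed measure in $\Psi$ has density $\sigma(-h)(1_{AS}-1_S)/{\rm vol}(S)$ in $w$. Hence, on compact subsets of $GL_r$,
$$
\frac{{\rm vol}(AS\,\triangle\,S)}{{\rm vol}(S)}+\|(A-I)\Sigma_0^{1/2}\|\ge c\,\|A-I\| .
$$
Together with (S.6), this gives $A^*-I=O_p(\delta)$, and (S.7) proves the claim.

(iii) Use $P$ and $P^\epsilon$ from Section S3, with $\epsilon=c_1/\log n_b$, and let $p^\epsilon$ be the density of $P^\epsilon$. By (C6), we can choose $C_1$ so that the ball $\mathcal B=\{\|\xi\|^2\le C_1\log n_b\}$ satisfies
$$
P(\mathcal B^c)+P^\epsilon(\mathcal B^c)=o(1/n_b).
$$
For small $c_1$ and large $n_b$, (C6) also gives
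$$
|\log(p^\epsilon/p)|\le r\epsilon+C\epsilon\|\xi\|(1+\|\xi\|)\le1/2\quad\text{on }\mathcal B .
$$
Let $P'$ have a density proportional to $p^\epsilon1_{\mathcal B}+p1_{\mathcal B^c}$. Its normalizing constant is $1+o(1/n_b)$. Therefore, $|\log(dP'/dP)|\le1$ eventually, and the total variation distance from $P'$ to $P^\epsilon$ is $o(1/n_b)$.

Take loadings satisfying (C2) with $\|\lambda_i\|\ge c$. Compare the model having $P_b=P$ and loadings $\Lambda_b$ with the model having $P_b=P'$ and loadings $\Lambda_b/(1+\epsilon)$. Block $a$ is the same in both. Their data can be coupled to agree with probability tending to one, while the targets differ by $\epsilon|\lambda_i^\top w_t|/(1+\epsilon)$. The claim follows from (S.8) and the coupling principle. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* **71**, 135–171.

Bai, J. and Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *Journal of the American Statistical Association* **116**, 1746–1763.

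Cahan, E., Bai, J. and Ng, S. (2023). Factor-based imputation of missing values and covariances in panel data of large dimensions. *Journal of Econometrics* **233**, 113–131.

Chen, X. and Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica* **80**, 277–321.

Chen, Y., Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

Gulrajani, I. and Hashimoto, T. (2022). Identifiability conditions for domain adaptation. *Proceedings of Machine Learning Research* **162**, 7982–7997.

Liu, Z., Tian, Y. and Tang, W. (2026). Representation learning with blockwise missingness and signal heterogeneity. arXiv:2602.11511.

Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* **85**, 619–630.

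Shrestha, S., Timilsina, S., Nguyen, H.-S. and Fu, X. (2026). Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918.

Stengle, G. and Yukich, J. E. (1989). Some new Vapnik–Chervonenkis classes. *The Annals of Statistics* **17**, 1441–1446.

Sturma, N., Squires, C., Drton, M. and Uhler, C. (2023). Unpaired multi-domain causal representation learning. In: *Advances in Neural Information Processing Systems* **36**.

Syrota, S., Lopez I Serrano, A., Franck, J. and Hauberg, S. (2026). Identifiable alignment of unpaired representations. arXiv:2611.11460.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association* **101**, 1619–1637.

Tatli, G. and Erdogan, A. T. (2021). Polytopic matrix factorization: Determinant maximization based criterion and identifiability. *IEEE Transactions on Signal Processing* **69**, 5431–5447.

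Timilsina, S., Shrestha, S. and Fu, X. (2024). Identifiable shared component analysis of unpaired multimodal mixtures. In: *Advances in Neural Information Processing Systems* **37**.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics* **159**, 177–184.

Xiong, R. and Pelger, M. (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. *Journal of Econometrics* **233**, 271–301.

Yan, Y. and Wainwright, M. J. (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.

Zhang, Y., Tang, N. and Qu, A. (2020). Imputed factor regression for high-dimensional block-wise missing data. *Statistica Sinica* **30**, 631–651.

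Zheng, R., De, D. and Kunisky, D. (2026). Global synchronization for multi-source data integration under blockwise missing patterns. arXiv:2609.38141.

Zheng, R. and Tang, M. (2024). Chain-linked multiple matrix integration via embedding alignment. arXiv preprint.
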